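# What Schrödinger–Föllmer samplers with temperatures sample: saturation and sharp Monte Carlo thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang (arXiv:2512.23965) introduced a Schrödinger–Föllmer sampler with a temperature $\beta$, whose drift is estimated from $M$ Gaussian vectors that are drawn once and reused. They observed that high temperatures prevent mode collapse. We determine the output law of the gradient-free sampler, including in the regime where its drift estimator is inconsistent. The output approaches a *saturation* of the target, in which the density relative to $\mathcal N(0,\beta\mathbf I_d)$ is flattened on a set of Gaussian mass about $1/M$. This holds whenever the saturation has bounded fourth moments and varies slowly with $M$, and it requires no regularity of the target. For a Gaussian mixture with means $\alpha_i$ and covariances $\sigma^2\Sigma_i$, all weight vectors are recovered as $\sigma\to0$ if and only if $M\sigma^d\to\infty$. Below this threshold the output weights are proportional to $(\det\Sigma_i)^{1/2}e^{-|\alpha_i|^2/(2\beta)}$, whatever the true weights are. We also identify the limit in the critical window. For posteriors with a real-analytic log-likelihood, the critical exponent of $M$ is the real log canonical threshold, and below it the sampler replaces the prior by $\mathcal N(0,\beta\mathbf I_d)$.

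## 1 Introduction

Let $\mu(dx)\propto e^{-V(x)}dx$ be a distribution on $\mathbb R^d$ whose potential can be evaluated. If $\mu$ has narrow, well-separated modes, Langevin algorithms rarely move between them and therefore misjudge their weights. The Schrödinger–Föllmer sampler (SFS) of Huang et al. [5] avoids long-time mixing by discretizing a diffusion that has law $\mu$ at time one.

Wang and Zhang [17] modified the SFS in two ways. They introduced a temperature $\beta>0$, and they used the same independent standard Gaussian vectors $\xi_1,\dots,\xi_M$ at every step. Put $g=d\mu/d\mathcal N(0,\beta\mathbf I_d)$, $h=1/N$ and $t_n=nh$. The gradient-free form of their sampler is
$$
Y_{t_{n+1}}=Y_{t_n}+h\tilde f(Y_{t_n},t_n)+\sqrt\beta\,(W_{t_{n+1}}-W_{t_n}),\qquad Y_0=0,\tag{1.1}
$$
where $W$ is a Brownian motion and
$$
\tilde f(x,t)=\sqrt{\frac{\beta}{1-t}}\sum_{j=1}^M w_j\xi_j,\qquad
w_j=\frac{g(y_j)}{\sum_{i=1}^M g(y_i)},\qquad y_j=x+\sqrt{\beta(1-t)}\,\xi_j .\tag{1.2}
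$$
An estimator involving $\nabla g$ also appears in [17]. Stein's lemma identifies the underlying expectations but not the sample averages, so that estimator defines a different algorithm. We study (1.2).

The existing theory gives upper bounds on the error when the drift is estimated accurately. For smooth $g$ with bounded derivatives and $\inf g>0$, Wasserstein bounds were proved in [5, 9, 17], improved by a higher-order scheme in [13], and complemented by a total variation bound of order $h|\log h|+1/M$ in [18]. Kaneko and Nakano [11] treat the exact drift under finite relative Fisher information and an exponential moment. Ren, He and Ouyang [14] bound the error of a gradient-free SFS for strongly log-concave targets. They also prove consistency of a variant that reuses the points $y_j$ instead of the vectors $\xi_j$. For a related reverse diffusion, Vacher, Chehab and Korba [16] give polynomial sufficient sample sizes in fixed dimension that cover Gaussian mixtures.

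These results do not describe the output when modes are too narrow for the available $M$. They also do not explain the main experimental finding of [17], that heating restores lost modes. This leads to the following question.

*Which distribution does the sampler produce, and how does it depend on the temperature and on $M$?*

Our answers hold in any fixed dimension, as $M\to\infty$ with $N\ge(\log M)^{16}$.

- **General targets** (Theorem 3.4). Under a slow-variation condition and a moment bound, the output approaches
$$
\mu^{[M]}=M\,(1-e^{-vg})\,\mathcal N(0,\beta\mathbf I_d),
$$
where $v$ is fixed by normalization. The target may depend on $M$ and need only have a positive Borel density.

- **Analytic potentials** (Theorem 3.6). Let $\mu\propto e^{-U/\varepsilon-V_0}$, and let $\lambda$ be the real log canonical threshold of $U$. The output changes at $M=\varepsilon^{-\lambda+o(1)}$. Above this size it is correct. Below it, the prior $e^{-V_0}$ is replaced by $e^{-|x|^2/(2\beta)}$.

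- **Gaussian mixtures** (Theorem 3.7). For $\mu=\sum_i\theta_i\mathcal N(\alpha_i,\sigma^2\Sigma_i)$ we find the limiting weights for every value of $\lim M\sigma^d\in[0,\infty]$. If this limit is zero, they equal
$$
\theta_i^\beta=\frac{(\det\Sigma_i)^{1/2}e^{-|\alpha_i|^2/(2\beta)}}{\sum_j(\det\Sigma_j)^{1/2}e^{-|\alpha_j|^2/(2\beta)}}.\tag{1.3}
$$

Formula (1.3) shows why distant modes disappear at low temperature and return at high temperature. It also shows that they return with weights unrelated to $\theta$.

The proofs rest on two results. First, the mean of $\tilde f$ is exactly a mixture of Föllmer drifts of saturated targets (Proposition 3.1). Second, for most realizations of the $\xi_j$, the sampler follows this mean drift, even when a single $w_j$ carries almost all the weight at each step (Theorem 3.2). The Brownian motion produces the averaging by continually changing which $\xi_j$ dominates.

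Several ideas come from earlier work. Truncated weights appear in the theory of importance sampling in [3, 6]. The Laplace representation of a normalizing sum is standard for normalized random measures [7]. Stability of diffusions under weak convergence of their drifts is classical [15, Chapter 11], and Lemma 4.2 is a form of the Hellinger process inequality [10].

Section 2 introduces the diffusion and the saturated targets. Section 3 states the main results, which are proved in Sections 4 and 5. Section 6 discusses their scope.

## 2 Schrödinger–Föllmer diffusions and saturated targets

### 2.1 Notation

The dimension $d$ and the temperature $\beta$ are fixed. We write $\gamma=\mathcal N(0,\beta\mathbf I_d)$, and $\varphi_r$ for the density of $\mathcal N(0,r\mathbf I_d)$. Throughout,
$$
s=1-t,\qquad \ell=\log M,\qquad T=1-\ell^{-2},\qquad \mathcal N_{x,t}=\mathcal N(x,\beta s\mathbf I_d).
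$$
Estimates are meant for large $M$. The positive constants $C,c$ may change from line to line. They may depend on $d$, $\beta$ and the fixed data of a statement, but not on $M$, $N$ or the varying target.

We set $\mathrm{TV}(\nu,\nu')=\sup_D|\nu(D)-\nu'(D)|$. The bounded Lipschitz distance is denoted by $d_{\rm BL}$.

The array $\xi=(\xi_1,\dots,\xi_M)$ is independent of $W$. Let $\mathcal L_\xi$ be the conditional law of $Y_1$ given $\xi$. This is the law seen in repeated runs that share the same $\xi$. We write $\mathcal L_\xi\Rightarrow\nu$ if $\mathbb E_\xi\,d_{\rm BL}(\mathcal L_\xi,\nu)\to0$. This implies weak convergence of the unconditional law as well.

The following assumption is in force throughout.

**Assumption 2.1.** The potential $V:\mathbb R^d\to\mathbb R$ is Borel measurable and $e^{-V}$ is integrable. In particular, $0<g<\infty$ everywhere.

### 2.2 The Schrödinger–Föllmer process with temperatures

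For a probability measure $\nu$, let $P^\nu$ be the law of a Brownian bridge with variance parameter $\beta$, running from $0$ to a random endpoint of law $\nu$. We use the following standard facts [4].

Under $P^\nu$,
$$
X_t=tX_1+\sqrt{\beta ts}\,G,\tag{2.1}
$$
where $G$ is standard Gaussian and independent of $X_1$. For $t<1$, the density of $P^\nu$ with respect to the law of $\sqrt\beta W$ on $[0,t]$ is $H_\nu(X_t,t)$, where
$$
H_\nu(x,t)=\int\frac{\varphi_{\beta s}(y-x)}{\varphi_\beta(y)}\,\nu(dy).
$$
The process solves $dX_t=f_\nu(X_t,t)\,dt+\sqrt\beta\,dW_t$ with the Föllmer drift
$$
f_\nu(x,t)=\beta\nabla\log H_\nu(x,t)=s^{-1}\big(\mathbb E[X_1\mid X_t=x]-x\big).
$$

### 2.3 Saturated targets

The map $v\mapsto\int(1-e^{-vg})\,d\gamma$ is an increasing homeomorphism from $(0,\infty)$ onto $(0,1)$. For $z>1$, let $v(z)$ be the point at which it equals $1/z$. Define
$$
S_z=1-e^{-v(z)g},\qquad \mu^{[z]}=zS_z\,\gamma .
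$$
We call $\mu^{[z]}$ the *saturation of $\mu$ at level $z$*. It is nearly proportional to $\mu$ where $g$ is small, and nearly proportional to $\gamma$ where $g$ is large. The function $S_z$ decreases pointwise in $z$.

Write $H_z$ and $f_z$ for the functions of Section 2.2 associated with $\mu^{[z]}$, and set
$$
A_z(x,t)=\int S_z\,d\mathcal N_{x,t},\qquad \pi^z_{x,t}=\frac{S_z\,\mathcal N_{x,t}}{A_z(x,t)}.
$$
Then
$$
A_z=\frac{H_z}{z},\qquad f_z(x,t)=\frac1s\int(y-x)\,\pi^z_{x,t}(dy).\tag{2.2}
$$
For fixed $(x,t)$, the map $z\mapsto A_z$ is a decreasing homeomorphism from $(1,\infty)$ onto $(0,1)$.

## 3 The output law of the sampler

### 3.1 Mean drift and self-averaging

With the notation of (1.2), define
$$
\pi_{x,t}=\mathbb E_\xi\sum_{j=1}^Mw_j\delta_{y_j},\qquad
b(x,t)=\mathbb E_\xi\tilde f(x,t)=\frac1s\int(y-x)\,\pi_{x,t}(dy).
$$

**Proposition 3.1.** Let $M\ge2$, $x\in\mathbb R^d$ and $t<1$. Let $\mathsf z$ be a random level for which $A_{\mathsf z}(x,t)$ has the $\mathrm{Beta}(2,M-1)$ distribution. Then
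$$
\pi_{x,t}=\mathbb E\,\pi^{\mathsf z}_{x,t},\qquad b(x,t)=\mathbb E f_{\mathsf z}(x,t).
$$

The mean weight carried by unusually long vectors $\xi_j$ is
$$
\zeta(x,t)=\pi_{x,t}\big(\{y:|y-x|^2>\beta s\ell\}\big).
$$

**Theorem 3.2 (Main result: self-averaging).** Let $N\ge\ell^{16}$. Let $P$ be the law on $[0,T]$ of a solution of
$$
dX_t=f(X_t,t)\,dt+\sqrt\beta\,dW_t,\qquad X_0=0,
$$
and suppose that $P$ is equivalent to the law of $\sqrt\beta W$. Put
$$
\Delta=\mathbb E_P\Big[1\wedge\int_0^T\Big(|b-f|^2+\frac{\ell\,\zeta}{s}\Big)(X_t,t)\,dt\Big].
$$
Then
$$
\mathbb E_\xi\,d_{\rm BL}\big(\mathcal L_\xi,\mathrm{Law}_P(X_T)\big)\le C(\Delta+\ell^{-1})^{1/9},
$$
where $C$ depends only on $d$ and $\beta$.

The variance of $\tilde f$ does not appear in this bound. In our applications below the thresholds, that variance need not tend to zero.

### 3.2 General targets

**Assumption 3.3.** Limits are taken along a sequence of triples $(\mu,M,N)$ with $M\to\infty$ and $N\ge(\log M)^{16}$.

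Let $I_M=[M/\ell,\,M\ell^{d+2}]$. We measure the variation of the saturations over this window by
$$
\omega=\sup_{z\in I_M}\mathrm{TV}\big(\mu^{[z]}*\varphi_{\beta\ell^{-2}},\ \mu^{[M]}*\varphi_{\beta\ell^{-2}}\big).
$$
Because of the smoothing, $\omega$ is insensitive to changes on scales much smaller than $1/\log M$.

**Theorem 3.4 (Main result: saturation).** Let Assumption 3.3 hold. Suppose that $\sup_{z\in I_M}\int|y|^4\,d\mu^{[z]}$ stays bounded and that $\omega\,(\log\log M)^9\to0$. Then
$$
\mathbb E_\xi\,d_{\rm BL}\big(\mathcal L_\xi,\mu^{[M]}\big)\to0 .
$$

If $g$ has no high peaks, saturation has no effect in the limit.

**Corollary 3.5.** Let Assumption 3.3 hold. If the fourth moments of $\mu$ stay bounded and $\sup g\le CM^{1-c}$, then $\mathbb E_\xi\,d_{\rm BL}(\mathcal L_\xi,\mu)\to0$.

### 3.3 Real-analytic potentials

Let $U$ be real analytic, with $\min U=0$ and $U(x)\ge c|x|^2$ for large $|x|$. Let $V_0$ be continuous and bounded below. Consider
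$$
\mu_\varepsilon(dx)\propto e^{-U(x)/\varepsilon-V_0(x)}dx,\qquad\varepsilon\to0 .
$$
The zero set of $U$ may be disconnected, singular, or of positive dimension.

As recalled in Appendix B, there are $\lambda>0$ and an integer $m\ge0$ such that
$$
\mathrm{Leb}\{U\le u\}\sim c\,u^\lambda\log^m(1/u)\qquad(u\downarrow0).
$$
Moreover, the uniform distribution on $\{U\le u\}$ converges weakly to a probability measure $\nu_0$ on $\{U=0\}$. The exponent $\lambda$ is the real log canonical threshold, also called the learning coefficient [19].

**Theorem 3.6 (Main result: the temperature replaces the prior).** Let Assumption 3.3 hold with $\mu=\mu_\varepsilon$ and $\varepsilon\to0$.

(i) If $\limsup\dfrac{\log M}{\log(1/\varepsilon)}<\lambda$, then
$$
\mathcal L_\xi\Rightarrow\frac{e^{-|x|^2/(2\beta)}\nu_0(dx)}{\int e^{-|y|^2/(2\beta)}\nu_0(dy)} .
$$

(ii) If $\liminf\dfrac{\log M}{\log(1/\varepsilon)}>\lambda$, then
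$$
\mathcal L_\xi\Rightarrow\frac{e^{-V_0(x)}\nu_0(dx)}{\int e^{-V_0}\,d\nu_0}=\lim_{\varepsilon\to0}\mu_\varepsilon .
$$

In case (i) the sampler is consistent exactly when $V_0(x)-|x|^2/(2\beta)$ is constant on the support of $\nu_0$. For a centred isotropic Gaussian prior, this holds when the temperature equals the prior variance, however slowly $M$ grows.

### 3.4 Gaussian mixture distributions

Fix distinct points $\alpha_1,\dots,\alpha_\kappa$ with $\kappa\ge2$, positive definite matrices $\Sigma_i$, and a probability vector $\theta$ with positive entries. Let
$$
\mu_\sigma=\sum_{i=1}^\kappa\theta_i\,\mathcal N(\alpha_i,\sigma^2\Sigma_i).
$$
With $\theta^\beta$ as in (1.3), put
$$
\chi_i=\frac{\theta_i}{\theta_i^\beta},\qquad
k_i(x,t)=(\det\Sigma_i)^{1/2}\varphi_{\beta s}(\alpha_i-x),\qquad
\Psi(u)=\int_{\mathbb R^d}\Big(1-\exp\big(-ue^{-|w|^2/2}\big)\Big)dw .
$$
The function $\Psi$ is a strictly concave increasing homeomorphism of $[0,\infty)$.

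For $0<\Lambda<\infty$, let $\mathsf u$ be the random solution of
$$
\Lambda\sum_i k_i(x,t)\Psi(\mathsf u\chi_i)=\Gamma,\qquad\Gamma\sim\mathrm{Gamma}(2,1).\tag{3.1}
$$
Define
$$
p_i^\Lambda=\mathbb E\,\frac{k_i\Psi(\mathsf u\chi_i)}{\sum_jk_j\Psi(\mathsf u\chi_j)},\qquad
p_i^0=\frac{k_i}{\sum_jk_j},\qquad
p_i^\infty=\frac{k_i\chi_i}{\sum_jk_j\chi_j}.
$$
For $\Lambda\in[0,\infty]$, consider the equation
$$
dX_t=f^\Lambda(X_t,t)\,dt+\sqrt\beta\,dW_t,\quad X_0=0,\qquad
f^\Lambda(x,t)=\frac1s\Big(\sum_ip_i^\Lambda(x,t)\alpha_i-x\Big).\tag{3.2}
$$
We show below that its solution converges almost surely to one of the $\alpha_i$ as $t\to1$. Let $\vartheta_i(\Lambda)$ be the probability that the limit is $\alpha_i$.

**Theorem 3.7 (Main result: sharp threshold for the weights).** Let Assumption 3.3 hold with $\mu=\mu_\sigma$, $\sigma\to0$ and $M\sigma^d\to\Lambda\in[0,\infty]$. Then
$$
\mathcal L_\xi\Rightarrow\sum_i\vartheta_i(\Lambda)\,\delta_{\alpha_i},\qquad\text{where}\quad\vartheta(0)=\theta^\beta,\quad\vartheta(\infty)=\theta .
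$$
Suppose in addition that the $\chi_i$ take exactly two values, and let $\mathcal J$ be the set of indices with the smaller value. Then, for $0<\Lambda<\infty$,
$$
\sum_{i\in\mathcal J}\theta_i<\sum_{i\in\mathcal J}\vartheta_i(\Lambda)<\sum_{i\in\mathcal J}\theta_i^\beta .\tag{3.3}
$$
In particular, the sampler recovers every weight vector $\theta$ if and only if $\Lambda=\infty$.

**Example.** Consider $\frac34\mathcal N(-6,\frac15\sigma^2)+\frac14\mathcal N(6,\frac45\sigma^2)$, a narrowed version of a test case in [17]. If $M\to\infty$ and $M\sigma\to0$, the output weights tend to $(\frac13,\frac23)$ instead of $(\frac34,\frac14)$, at every temperature.

**Remark 3.8 (The gain from heating).** Since $\sum_{n<N}h(1-t_n)^{-1/2}\le2$, every target satisfies
$$
|Y_1|\le\sqrt\beta\,\big(|W_1|+2\max_j|\xi_j|\big),\qquad\text{hence}\qquad \mathbb E|Y_1|\le\sqrt\beta\,\big(3\sqrt d+2\sqrt{2\log M}\big).
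$$
Take the target $\sum_i\theta_i\mathcal N(R\alpha_i,\Sigma_i)$ with $R\to\infty$. At $\beta=1$, reaching a mode with $\alpha_i\ne0$ with probability bounded below requires $M\ge e^{cR^2}$. At $\beta=\beta_0R^2$, dividing the space variable by $R$ gives the setting of Theorem 3.7 with $\sigma=1/R$. Heating therefore lowers the required sample size from exponential in $R^2$ to a threshold of exact order $R^d$.

*Table 1. Limiting behaviour of $Y_1/R$ for modes of unit width at distance of order $R$.*

| Temperature | Sample size | Limit |
|---|---|---|
| $\beta=1$ | $\log M=o(R^2)$ | $\delta_0$ |
| $\beta=\beta_0R^2$ | $1\ll M\ll R^d$ | weights $\theta^{\beta_0}$, independent of $\theta$ |
| $\beta=\beta_0R^2$ | $M\sim\Lambda R^d$ | weights $\vartheta(\Lambda)$ |
| $\beta=\beta_0R^2$ | $M\gg R^d$ | true weights $\theta$ |

## 4 Proof of Theorem 3.2 and Theorem 3.4

The change of variables $x\mapsto x/\sqrt\beta$ reduces all statements to $\beta=1$. We assume $\beta=1$ in all proofs.

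### 4.1 Proof of Proposition 3.1 and auxiliary estimates

*Proof of Proposition 3.1.* For a Borel set $D$, put $a_D(v)=\int_D(1-e^{-vg})\,d\mathcal N_{x,t}$, and let $a=a_{\mathbb R^d}$. These functions are continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $a_D(0)=0$ and $a(\infty)=1$.

Write $1/\sum_ig(y_i)=\int_0^\infty e^{-v\sum_ig(y_i)}dv$. Independence and an integration by parts give
$$
\pi_{x,t}(D)=M\int_0^\infty a_D'\,(1-a)^{M-1}dv
=\int_0^\infty\frac{a_D}{a}\;M(M-1)\,a(1-a)^{M-2}\,a'\,dv .
$$
At $v=v(z)$ we have $a=A_z$ and $a_D/a=\pi^z_{x,t}(D)$. Also, $M(M-1)a(1-a)^{M-2}$ is the $\mathrm{Beta}(2,M-1)$ density. This proves the first identity, and (2.2) gives the second. ∎

Suppose that a probability measure with mean $\bar y$ has density at most $K$ with respect to the standard Gaussian. Jensen's inequality applied to $e^{\langle\bar y,\cdot\rangle}$ gives $|\bar y|^2\le2\log K$. Since $\pi^z_{x,t}\le\mathcal N_{x,t}/A_z$ and $\pi_{x,t}\le M\mathcal N_{x,t}$, we obtain
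$$
s|f_z|^2\le2\log(1/A_z),\qquad s|b|^2\le2\ell .\tag{4.1}
$$

The next lemma shows that $b$ is regular even when $g$ is not.

**Lemma 4.1.** If $t,t'\le T$, $|t-t'|\le\ell^{-6}$ and $|x-x'|\le2\ell^{-6}$, then
$$
\mathrm{TV}(\pi_{x,t},\pi_{x',t'})\le C\ell^{-3},\qquad|b(x,t)-b(x',t')|\le C\ell^{-3/2}.
$$

*Proof.* On the ball $B_0=\{y:|y-x|\le3\sqrt{s\ell}\}$, the densities of $\mathcal N_{x,t}$ and $\mathcal N_{x',t'}$ have ratio $1+O(\ell^{-3})$. Both measures give mass $O(M^{-4})$ to $B_0^c$.

Take independent maximal couplings $(y_j,y_j')$ of these two measures. For $y_j\in B_0$ we have $\mathbb P(y_j\ne y_j'\mid y_j)\le C\ell^{-3}$, and the same holds with the roles exchanged. The two weighted empirical measures are proportional on their common points. Their total variation distance is therefore at most
$$
\sum_j(w_j+w_j')\mathbf 1_{\{y_j\ne y_j'\}}.
$$
Condition on $(y_i)_i$ in the terms with $w_j$, and on $(y_i')_i$ in the terms with $w_j'$. The expectation is then at most $C\ell^{-3}+CM^{-3}$, which proves the first bound.

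The integrals of $y-x$ over $B_0$ under $\pi_{x,t}$ and $\pi_{x',t'}$ thus differ by at most $C\sqrt{s\ell}\,\ell^{-3}$. The integrals over $B_0^c$ are $O(M^{-1})$, because $\pi\le M\mathcal N$. Using (4.1) and $s\ge\ell^{-2}$,
$$
|b(x,t)-b(x',t')|\le\frac{C\sqrt{s\ell}\,\ell^{-3}+CM^{-1}+|x-x'|+|t-t'|\,|b(x',t')|}{s}\le C\ell^{-3/2}.\qquad∎
$$

The following lemma is proved in Appendix A. Its expectations are taken under only one of the two laws. This lets us avoid the dependence between $Y$ and $\xi$.

**Lemma 4.2.** In each of the following cases, $\mathrm{TV}(P,Q)\le3\big(\mathbb E_P[1\wedge\mathcal D]\big)^{1/3}$.

(a) $P$ and $Q$ are the laws of two Markov chains $(X_0,\dots,X_n)$ with the same starting point and positive transition densities $p_k,q_k$, and
$$
\mathcal D=\sum_{k<n}\int\big(\sqrt{p_k(X_k,y)}-\sqrt{q_k(X_k,y)}\big)^2dy .
$$

(b) $P$ and $Q$ are the laws on $[0,T]$ of diffusions with unit noise and drifts $f$ and $b$, both equivalent to Wiener measure, and $\mathcal D=\int_0^T|b-f|^2(X_t,t)\,dt$.

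### 4.2 Proof of Theorem 3.2

By (4.1), $b$ is bounded on $\mathbb R^d\times[0,T]$. Let $\bar P$ be the law of the diffusion with drift $b$ started at $0$.

We compare the sampler with $\bar P$ over blocks of $J=\lceil N\ell^{-14}\rceil\ge\ell^2$ steps. A block has length $\delta=Jh\in[\ell^{-14},2\ell^{-14}]$, so
$$
\mathbb P\Big(\sup_{r\le\delta}|W_r|>\tfrac12\ell^{-6}\Big)\le Ce^{-c\ell^2}.\tag{4.2}
$$
Put $\xi^*=\max_j|\xi_j|$ and $\Omega_0=\{\xi^*\le3\sqrt\ell\}$. Gaussian tail bounds give
$$
\mathbb E(\xi^*)^2\le C\ell,\qquad\mathbb E\big[1+(\xi^*)^2;\Omega_0^c\big]\le C/M .\tag{4.3}
$$

Let $t$ be a multiple of $\delta$ with $t+\delta\le T$. Let $D(x,t)=\int(\sqrt p-\sqrt q)^2$, where $p$ and $q$ are the transition densities from $(x,t)$ to time $t+\delta$ under $\bar P$ and under the sampler with $\xi$ fixed.

**Lemma 4.3.** For all $x'$ with $|x'-x|\le\ell^{-6}$ and all $t'\in[t,t+\delta]$,
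$$
\mathbb E_\xi[D(x,t);\Omega_0]\le\frac{C\delta}{s}\big(\ell\,\zeta(x',t')+\ell^{-2}\big).
$$

*Proof.* **Step 1: linearization.** Let $W$ be a Brownian motion on $[0,\delta]$, independent of $\xi$. Put $x_k=x+W_{kh}$ and $\Delta W_k=W_{(k+1)h}-W_{kh}$, and define
$$
\tilde I=\sum_{k<J}\tilde f(x_k,t+kh)\cdot\Delta W_k,\qquad
\bar I=\int_0^\delta b(x+W_r,t+r)\cdot dW_r .
$$
Let $\tilde{\mathcal E}$ and $\bar{\mathcal E}$ be the corresponding stochastic exponentials. By Girsanov's theorem, the two transition laws have densities $\tilde p=\mathbb E_W[\tilde{\mathcal E}\mid W_\delta]$ and $\bar p=\mathbb E_W[\bar{\mathcal E}\mid W_\delta]$ relative to the law of $x+W_\delta$.

On $\Omega_0$ both drifts are bounded by $B=3\ell^{3/2}$. Apply Itô's isometry to $\mathcal E-1-I=\int(\mathcal E_r-1)\,dI_r$, and the Burkholder–Davis–Gundy inequality to $\mathcal E-1$. For either exponential this gives
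$$
\mathbb E_W(\mathcal E-1-I)^2+\mathbb E_W(\mathcal E-1)^4\le C(B^2\delta)^2\le C\delta\ell^{-8}.
$$
Moreover, $(\sqrt{\tilde p}-\sqrt{\bar p})^2\le2(\tilde p-\bar p)^2+\mathbf 1_{\{\bar p<1/2\}}$. Hence, on $\Omega_0$,
$$
D(x,t)\le C\,\mathbb E_W\Big[\big(\mathbb E_W[\tilde I-\bar I\mid W_\delta]\big)^2\Big]+C\delta\ell^{-8}.
$$

By Lemma 4.1 and (4.2), replacing $\bar I$ with $\sum_kb(x_k,t+kh)\cdot\Delta W_k$ causes a mean-square error of at most $C\delta\ell^{-3}$. Define
$$
Z_k=\frac{W_\delta-W_{kh}}{\sqrt{\delta-kh}},\qquad
F_k=\mathbb E_W\big[(\tilde f-b)(x_k,t+kh)\cdot Z_k\mid W_\delta\big].
$$
The vector $Z_k$ is standard Gaussian and independent of $(x_k,\xi)$. Also, $\mathbb E_W[\Delta W_k\mid W_{kh},W_\delta]=hZ_k/\sqrt{\delta-kh}$. Write $\|\cdot\|_2$ for the $L^2$ norm in both $W$ and $\xi$. Minkowski's inequality yields
$$
\mathbb E_\xi[D(x,t);\Omega_0]\le C\Big(\sum_{k<J}\frac{h\,\|F_k\|_2}{\sqrt{\delta-kh}}\Big)^2+C\delta\ell^{-3}.\tag{4.4}
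$$

The coefficients $h/\sqrt{\delta-kh}$ sum to at most $2\sqrt\delta$. Those with $k/J\notin[\ell^{-4},1-\ell^{-4}]$ sum to at most $C\sqrt\delta\,\ell^{-2}$, since $J\ge\ell^2$. By (4.3), we always have $\|F_k\|_2^2\le C\ell/s$. It therefore suffices to prove that, for $k/J\in[\ell^{-4},1-\ell^{-4}]$,
$$
\|F_k\|_2^2\le\frac{C\ell}{s}\big(\zeta(x',t')+\ell^{-3}\big).\tag{4.5}
$$

**Step 2: a variance bound.** Fix such a $k$. Write $\mathbb E'=\mathbb E_W[\,\cdot\mid W_\delta]$ and $s_k=s-kh\ge s/2$. Let $w_j$ denote the weights at $(x_k,t+kh)$.

For fixed $W_\delta$, the variable $F_k$ is a centred function of $\xi$. Deleting $\xi_j$ from (1.2) changes $\tilde f$ by at most $2w_j\xi^*/\sqrt{s_k}$. The Efron–Stein inequality [2, Theorem 3.1] bounds $\mathrm{Var}\,F$ by $\sum_j\mathbb E(F-F^{(j)})^2$ whenever $F^{(j)}$ does not depend on $\xi_j$. Combined with Cauchy–Schwarz, it gives
$$
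\|F_k\|_2^2\le\frac Cs\,\mathbb E\Big[(\xi^*)^2\sum_j\mathbb E'[w_j]\;\mathbb E'\big[w_j|Z_k|^2\big]\Big].
$$

Call $j$ *inner* if $|\xi_j|\le\sqrt\ell+1$, and *outer* otherwise. Put $w^*=\max_{j\text{ inner}}\mathbb E'[w_j]\le1$, with $w^*=0$ if there is no inner index. The sum over $j$ is at most
$$
w^*\,\mathbb E'|Z_k|^2+\mathbb E'\Big[|Z_k|^2\sum_{j\text{ outer}}w_j\Big].
$$
Using (4.3) and the independence of $Z_k$ and $(x_k,\xi)$, we get
$$
\|F_k\|_2^2\le\frac{C\ell}{s}\Big((\mathbb Ew^*)^{1/2}+\mathbb E\sum_{j\text{ outer}}w_j+\frac1M\Big).\tag{4.6}
$$

If $|x_k-x|\le\ell^{-6}$ and $|y-x_k|>\sqrt{s_k}(\sqrt\ell+1)$, then $|y-x'|^2>(1-t')\ell$. Lemma 4.1 and (4.2) therefore give
$$
\mathbb E\sum_{j\text{ outer}}w_j\le\zeta(x',t')+C\ell^{-3}.\tag{4.7}
$$

**Step 3: no inner vector has a large average weight.** Let $B_1$ be the ball with centre $x$ and radius $(\sqrt\ell+2)\sqrt{s_k}$. Choose a quantile $g_*\in(0,\infty)$ such that
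$$
\mathrm{Leb}(B_1\cap\{g>g_*\})\le s_k^{d/2}M^{-1/4}\le\mathrm{Leb}(B_1\cap\{g\ge g_*\}).
$$
Suppose that $|x_k-x|\le\ell^{-6}$. Given $x_k$, each $y_j=x_k+\sqrt{s_k}\,\xi_j$ lies in $\{g\ge g_*\}$ with probability at least
$$
(2\pi)^{-d/2}e^{-(\sqrt\ell+3)^2/2}M^{-1/4}\ge2M^{-4/5}.
$$

Let $\mathcal B$ be the event that either $|x_k-x|>\ell^{-6}$, or fewer than $M^{1/5}$ of the $y_j$ lie in $\{g\ge g_*\}$. By Chernoff's bound and (4.2), $\mathbb P(\mathcal B)\le C/M$. Outside $\mathcal B$ we have $\sum_ig(y_i)\ge M^{1/5}g_*$. Hence every inner $j$ satisfies
$$
w_j\le M^{-1/5}+\mathbf 1\{y_j\in B_1,\ g(y_j)>g_*\}+\mathbf 1_{\mathcal B}.
$$

Given $W_\delta$ and $\xi$, the point $y_j$ is Gaussian with variance $kh(\delta-kh)/\delta\ge\ell^{-18}/2$ in each coordinate. Its density is thus at most $C\ell^{9d}$. It follows that
$$
w^*\le M^{-1/5}+C\ell^{9d}M^{-1/4}+\mathbb E'\mathbf 1_{\mathcal B},
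$$
so $\mathbb Ew^*\le CM^{-1/5}$. Together with (4.6) and (4.7), this proves (4.5). ∎

*Proof of Theorem 3.2.* Lemma 4.2(b) gives $\mathrm{TV}(P,\bar P)\le3\Delta^{1/3}$. Consequently,
$$
\mathbb E_{\bar P}\Big[1\wedge\int_0^T\frac{\ell\,\zeta(X_t,t)}s\,dt\Big]\le4\Delta^{1/3}.
$$

Let $T'$ be the largest multiple of $\delta$ not exceeding $T$. By (4.1) and (4.2), outside an event of $\bar P$-probability at most $C/M$, the path moves by at most $\ell^{-6}$ from its initial position in each block. For such a path, apply Lemma 4.3 with $x'=X_{t'}$ and average over $t'$ in each block. This gives
$$
\sum_{\text{blocks}}\mathbb E_\xi[D(X_t,t);\Omega_0]\le C\int_0^T\frac{\ell\,\zeta(X_t,t)}s\,dt+\frac C\ell .
$$

The law $\bar P$ does not depend on $\xi$. Lemma 4.2(a), Fubini's theorem and Jensen's inequality now yield
$$
\mathbb E_\xi\,\mathrm{TV}\big(\mathrm{Law}(Y_{T'}\mid\xi),\mathrm{Law}_{\bar P}(X_{T'})\big)\le C(\Delta^{1/3}+\ell^{-1})^{1/3}.
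$$

Finally,
$$
|Y_1-Y_{T'}|\le|W_1-W_{T'}|+2\xi^*\sqrt{1-T'},
$$
and the right side has expectation at most $C\ell^{-1/2}$. Also, $\mathbb E_{\bar P}|X_T-X_{T'}|\le C\ell^{-7}$. The triangle inequality completes the proof. ∎

### 4.3 Proof of Theorem 3.4

Take $P=P^{\mu^{[M]}}$, $f=f_M$ and $H=H_M$. By (2.1) and the moment bound, $d_{\rm BL}(\mathrm{Law}_P(X_T),\mu^{[M]})\to0$. By Theorem 3.2, it remains to show that $\Delta\to0$.

**Step 1: localization.** Put $L=\log\ell$ and $\eta=L^{-4}$. Choose levels
$$
M/\ell=z_1<\dots<z_n=M\ell^{d+2},\qquad z_{k+1}\le(1+\eta)z_k,\qquad n\le CL^5 .
$$
The process $R_k(t)=(H_{z_k}/H)(X_t,t)$ is the density process of $P^{\mu^{[z_k]}}$ with respect to $P$. It is a $P$-martingale with $R_k(0)=1$ and $dR_k=R_k\,(f_{z_k}-f)\cdot dW$.

Under $P^\nu$, the law of $X_T/T$ is $\nu*\varphi_{(1-T)/T}$, and $(1-T)/T\ge\ell^{-2}$. Therefore
$$
\mathbb E_P|R_k(T)-1|\le2\omega .\tag{4.8}
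$$

Let $\tau$ be the first time at which $|R_k-1|\ge\eta$ for some $k$, or $H(X_t,t)\notin(\ell^{-1/2},\ell^{d+1/2})$. Set $\tau=T$ if this does not happen before $T$. We bound the three ways of stopping early.

- By Doob's inequality and (4.8), some $|R_k-1|$ reaches $\eta$ with probability at most $2n\omega/\eta\le CL^9\omega\to0$.
- The process $1/H(X_t,t)$ is a positive $P$-martingale started at $1$. Hence $H$ reaches $\ell^{-1/2}$ with probability at most $\ell^{-1/2}$.
- For the same reason, after reaching $\ell^{d+1/2}$, the process $H$ ends below $\ell^{d+1/4}$ with conditional probability at most $\ell^{-1/4}$. Maximizing over $y$ in the definition of $H$ gives $H(x,T)\le\ell^de^{|x|^2/(2T)}$. Since $X_T$ is tight, $P(H(X_T,T)\ge\ell^{d+1/4})\to0$.

Thus $P(\tau<T)\to0$. Itô's isometry and (4.8) also give
$$
\mathbb E_P\int_0^\tau|f_{z_k}-f|^2dt\le4\,\mathbb E_P(R_k(\tau)-1)^2\le8\eta\omega .\tag{4.9}
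$$

Define
$$
\mathcal M(x,t)=\sum_{k=1}^n\int s^{-2}|y-x|^4\,\pi^{z_k}_{x,t}(dy).
$$
The measure $\pi^{z_k}_{x,t}$ is the conditional law of $X_1$ given $X_t=x$ under $P^{\mu^{[z_k]}}$, and $R_k\ge1/2$ before $\tau$. A change of measure and (2.1) give
$$
\mathbb E_P[\mathcal M(X_t,t);\,t<\tau]\le2\sum_k\mathbb E_{P^{\mu^{[z_k]}}}\frac{|X_1-X_t|^4}{s^2}\le Cn .\tag{4.10}
$$

**Step 2: levels inside the window.** Fix $t<\tau$ and evaluate all quantities at $(X_t,t)$. By (2.2),
$$
A_{z_k}/A_{z_{k+1}}\le(1+\eta)^2/(1-\eta)\le1+4\eta .
$$
For $z\in[z_k,z_{k+1}]$, monotonicity of $S_z$ then gives $\pi^z\le(1+4\eta)\pi^{z_k}$. In particular, the $\chi^2$-divergence of $\pi^z$ from $\pi^{z_k}$ is at most $4\eta$. The Cauchy–Schwarz and Markov inequalities yield
$$
s|f_z-f_{z_k}|^2\le4\eta\sqrt{\mathcal M},\qquad
\pi^z\big(|y-X_t|^2>s\ell\big)\le2\ell^{-2}\mathcal M .\tag{4.11}
$$

**Step 3: levels outside the window.** Before $\tau$ we have $A_{z_1}\ge\ell^{1/2}/(2M)$ and $A_{z_n}\le2\ell^{-3/2}/M$. A $\mathrm{Beta}(2,M-1)$ variable $A$ satisfies
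$$
\mathbb P(A<a)\le\tfrac12(Ma)^2,\qquad\mathbb P(A>a)\le(1+Ma)e^{-(M-1)a},\qquad\mathbb E\log^2A\le C\ell^2 .
$$
The random level of Proposition 3.1 therefore satisfies $\mathbb P(\mathsf z\notin I_M)\le C\ell^{-3}$.

By (4.1), $s|f|^2\le2\log(M/H)\le3\ell$. Using (4.1) again, with Cauchy–Schwarz,
$$
\mathbb E\big[s|f_{\mathsf z}-f|^2;\ \mathsf z\notin I_M\big]\le C\ell^{-1/2}.\tag{4.12}
$$

**Step 4: conclusion.** Proposition 3.1, Jensen's inequality, (4.11) and (4.12) show that, before $\tau$,
$$
|b-f|^2+\frac{\ell\zeta}{s}\le2\sum_k|f_{z_k}-f|^2+\frac Cs\Big(\eta\sqrt{\mathcal M}+\frac{\mathcal M}{\ell}+\ell^{-1/2}\Big).
$$
We have $\int_0^Tdt/s=2L$. By (4.9) and (4.10), the expected integral of the right side over $[0,\tau]$ is at most
$$
Cn\eta\omega+CL\big(\eta\sqrt n+n/\ell+\ell^{-1/2}\big)\le C(L\omega+L^{-1/2})\to0 .
$$
Since $P(\tau<T)\to0$, it follows that $\Delta\to0$. ∎

*Proof of Corollary 3.5.* Let $K=\sup g$ and $z\ge2K$. We use $a(1-a/2)\le1-e^{-a}\le a$ for $a\ge0$. First,
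$$
\int(1-e^{-g/K})\,d\gamma\ge\frac1{2K}\ge\frac1z,
$$
so $v(z)\le1/K$. The same inequalities then give $v(z)/2\le1/z\le v(z)$, and hence
$$
(1-K/z)\,\mu\le\mu^{[z]}\le2\mu .
$$
For $z\in I_M$, the fourth moments are thus bounded and $\mathrm{TV}(\mu^{[z]},\mu)\le C\ell M^{-c}$. Theorem 3.4 applies. ∎

## 5 Proof of Theorem 3.6 and Theorem 3.7

### 5.1 Proof of Theorem 3.6

Write $\gamma^u=\gamma(\,\cdot\mid U\le u)$. The following lemma is proved in Appendix B.

**Lemma 5.1.** There is a polynomial $\Pi$ of degree $m$, with positive leading coefficient, such that
$$
\gamma(U\le u)=u^\lambda\big(\Pi(\log(1/u))+O(u^c)\big)\qquad(u\downarrow0).\tag{5.1}
$$
As $u\downarrow0$, $\gamma^u$ converges weakly to the normalization of $\varphi_1\nu_0$. If $\log(1/u)$ and $\log(1/u')$ lie in $[\ell/(2\lambda),2\ell/\lambda]$, then
$$
\mathrm{TV}\big(\gamma^u*\varphi_{\ell^{-2}},\gamma^{u'}*\varphi_{\ell^{-2}}\big)\le C\,\frac{1+|\log(u/u')|}{\ell}.\tag{5.2}
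$$

*Proof of (i).* For $z\in I_M$, choose $u_z$ with $\gamma(U\le u_z)=1/z$. This is possible because the level sets of $U$ are null sets. By (5.1), $u_z=M^{-1/\lambda+o(1)}$, and $\log u_z$ varies by $O(\log\ell)$ over $I_M$.

By the hypothesis on $M$, there is $c_1>0$ with the following property. If $\rho=M^{-c_1}$, then $\rho u/\varepsilon\ge M^{c_1}$ for all $z\in I_M$ and $u\in[u_z/2,2u_z]$.

Parametrize $v>0$ by $u\in\mathbb R$ through
$$
vg(y)=\exp\Big(\frac{u-U(y)}{\varepsilon}-V_0(y)+\frac{|y|^2}2\Big),
$$
and put $S=1-e^{-vg}$. For $u\in[u_z/2,2u_z]$, split $\mathbb R^d$ into three regions.

- On $\{U\le(1-\rho)u\}$, we have $1-S\le\exp(-c\,e^{M^{c_1}})$.
- On $\{U\ge(1+\rho)u\}$, we have $S\varphi_1\le Ce^{-(U-u)/\varepsilon}\le Ce^{-M^{c_1}/2}e^{-U}$, provided $\varepsilon\le1/2$.
- The remaining shell lies in a fixed compact set. By (5.1), its Gaussian mass is at most $CM^{-c}\gamma(U\le u)$.

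Consequently,
$$
\int(1+|y|^4)\,\big|S-\mathbf 1_{\{U\le u\}}\big|\,d\gamma\le CM^{-c}\,\gamma(U\le u).\tag{5.3}
$$

Apply (5.3) at $u=u_z/2$ and $u=2u_z$, and use (5.1). By monotonicity, the parameter $u(z)$ corresponding to $v(z)$ lies between these two values. Applying (5.3) at $u(z)$ shows that $\mu^{[z]}$ has bounded fourth moments and that
$$
\mathrm{TV}\big(\mu^{[z]},\gamma^{u(z)}\big)\le CM^{-c}.
$$
By (5.2), $\omega\le C(\log\ell)/\ell$. Theorem 3.4 and Lemma 5.1 give (i).

*Proof of (ii).* The normalizing constant of $\mu_\varepsilon$ is at least $c\,\mathrm{Leb}\{U\le\varepsilon\}\ge c\varepsilon^\lambda$. The growth condition on $U$ then gives bounded fourth moments and
$$
\sup g\le C\varepsilon^{-\lambda}\le CM^{1-c}.
$$
So Corollary 3.5 applies. To identify $\lim\mu_\varepsilon$, write
$$
e^{-U/\varepsilon}=\varepsilon^{-1}\int_0^\infty\mathbf 1_{\{U\le u\}}e^{-u/\varepsilon}du .
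$$
For each fixed $u_0>0$, the range $u\ge u_0$ contributes an exponentially small mass. The definition of $\nu_0$ then gives the stated limit. ∎

### 5.2 Proof of Theorem 3.7

**Step 1: the limiting diffusion.** By Section 2.2, $f^0$ is the Föllmer drift of $\sum_i\theta_i^\beta\delta_{\alpha_i}$, and $f^\infty$ is the Föllmer drift of $\sum_i\theta_i\delta_{\alpha_i}$. This gives $\vartheta(0)=\theta^\beta$ and $\vartheta(\infty)=\theta$. Let $P_0$ be the law of (3.2) for $\Lambda=0$.

Concavity and monotonicity give $\Psi(u\chi_i)/\Psi(u\chi_j)\le\max(1,\chi_i/\chi_j)$. Hence $p_i^\Lambda\le Cp_i^0$. With $\bar\alpha=\sum_ip_i^0\alpha_i$, it follows that
$$
|f^\Lambda-f^0|^2\le Cs^{-2}\sum_ip_i^0|\alpha_i-\bar\alpha|^2 .
$$

Under $P_0$ we have $dp_i^0=s^{-1}p_i^0(\alpha_i-\bar\alpha)\cdot dW$. The entropy $-\sum_ip_i^0\log p_i^0$ takes values in $[0,\log\kappa]$. By Itô's formula, its drift is $-\frac12s^{-2}\sum_ip_i^0|\alpha_i-\bar\alpha|^2$. Therefore, for every stopping time $\tau$,
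$$
\mathbb E_{P_0}\Big[\int_\tau^1|f^\Lambda-f^0|^2dt\,\Big|\,\mathcal F_\tau\Big]\le C .
$$

Thus $\int(f^\Lambda-f^0)\cdot dW$ is a BMO martingale. The stochastic exponential of a continuous BMO martingale is uniformly integrable [12, Theorem 2.3]. Its terminal value here is positive, since the quadratic variation is finite. Girsanov's theorem gives a solution law $P_\Lambda$ of (3.2) that is equivalent to $P_0$ on the whole interval $[0,1]$. This law is unique, because the drift has linear growth on compact subintervals of $[0,1)$.

Under $P_0$ the path is a Brownian bridge to a random mode. By the law of the iterated logarithm, $P_\Lambda$-almost every path therefore has an index $I$ such that
$$
|X_t-\alpha_I|^2\le s\big(C+\tfrac12\log(1/s)\big),\qquad0\le t<1 .\tag{5.4}
$$
In Steps 2–4 we fix such a path, and constants may depend on it. Along this path,
$$
k_I\ge c,\qquad k_i\le Ce^{-c/s}\quad(i\ne I).\tag{5.5}
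$$

**Step 2: the weights concentrate near the modes.** We have $\sup g\le C\sigma^{-d}$. Along any subsequence with $M>\sigma^{-d-1}$, we have $\Lambda=\infty$, and Corollary 3.5 gives the asserted convergence. We may therefore assume that $M\le\sigma^{-d-1}$.

Put $r=M^{-1/(2d+2)}$, so that $\sigma\le r^2$. Define the ellipsoids
$$
E_i=\{y:|\Sigma_i^{-1/2}(y-\alpha_i)|\le2r\}.
$$
There is a number $K_\sigma$ such that, uniformly in $t\le T$ and $y=\alpha_i+\sigma\Sigma_i^{1/2}w\in E_i$,
$$
g(y)=(1+o(1))K_\sigma\chi_ie^{-|w|^2/2},\qquad
\varphi_s(y-X_t)=(1+o(1))\varphi_s(\alpha_i-X_t).\tag{5.6}
$$
The second relation uses $r/s\le r\ell^2\to0$.

Outside $E=\bigcup_iE_i$ we have $g\le CK_\sigma e^{-r^2/\sigma^2}$. On the ellipsoid concentric with $E_I$ and of half its size, we have $g\ge cK_\sigma e^{-r^2/(2\sigma^2)}$. By (5.5), this smaller ellipsoid contains some $y_j$, except with probability at most $e^{-cMr^d}$. Writing $\pi=\pi_{X_t,t}$, we obtain
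$$
\pi(E^c)\le e^{-cMr^d}+CMe^{-1/(2r^2)}\le M^{-3}.\tag{5.7}
$$
Since $\pi\le M\mathcal N_{X_t,t}$, Cauchy–Schwarz gives $\int_{E^c}|y-\alpha_I|\,d\pi\le C/M$. Hence
$$
|b-f^\Lambda|\le\frac Cs\Big(r+\sum_{i\ne I}|\pi(E_i)-p_i^\Lambda|\Big).\tag{5.8}
$$

**Step 3: the mass of each mode.** Define $\Psi_\sigma$ as $\Psi$, with the integral restricted to $|w|\le2r/\sigma$. Note that $2r/\sigma\to\infty$. Put $u=v(z)K_\sigma$. By (5.6) and the concavity of $a\mapsto1-e^{-a}$, uniformly in $z>1$ and $t\le T$,
$$
MA_z\,\pi^z(E_i)=(1+o(1))\,M\sigma^d\,k_i\Psi_\sigma(u\chi_i).\tag{5.9}
$$
The function $\Psi_\sigma$ is also increasing and concave, so $\pi^z(E_i)\le Ck_i/k_I$. By Proposition 3.1 and (5.5),
$$
\pi(E_i)+p_i^\Lambda\le Ce^{-c/s}\qquad(i\ne I,\ t\le T).\tag{5.10}
$$

Now fix $t<1$, and let $u$ correspond to the random level $\mathsf z$. The variable $MA_{\mathsf z}$ converges in law to $\mathrm{Gamma}(2,1)$. By (5.7), $\pi^{\mathsf z}(E)\to1$ in probability. Summing (5.9) over $i$ shows that
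$$
M\sigma^d\sum_ik_i\Psi_\sigma(u\chi_i)\longrightarrow\mathrm{Gamma}(2,1)\quad\text{in law}.
$$
There are three cases.

- If $0<\Lambda<\infty$, then $u$ converges in law to the solution of (3.1), because $\Psi_\sigma\to\Psi$ locally uniformly.
- If $\Lambda=\infty$, then $u\to0$ in probability, and so $\Psi_\sigma(u\chi_i)/\Psi_\sigma(u)\to\chi_i$.
- If $\Lambda=0$, then $u\to\infty$ in probability. In this limit $\Psi_\sigma(u)$ is asymptotic to the volume of a ball of radius $\min(2r/\sigma,\sqrt{2\log u})$. Hence $\Psi_\sigma(u\chi_i)/\Psi_\sigma(u)\to1$.

In each case, (5.9) and Proposition 3.1 give $\pi(E_i)\to p_i^\Lambda(X_t,t)$.

**Step 4: convergence of the sampler.** We have $\int_0^Tr^2s^{-2}dt\le r^2\ell^2\to0$. By (5.8), (5.10) and dominated convergence,
$$
\int_0^T|b-f^\Lambda|^2(X_t,t)\,dt\to0 .
$$

By (5.4), for large $M$ and all $t\le T$, the set $\{y:|y-X_t|^2>s\ell\}$ does not meet $E_I$. It meets another $E_i$ only if $s\le C/\ell$, and then (5.10) gives $\pi(E_i)\le CM^{-c}$. Together with (5.7), this shows that $\zeta(X_t,t)\le CM^{-c}$ on $[0,T]$.

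The integral defining $\Delta$ thus tends to zero $P_\Lambda$-almost surely, and so $\Delta\to0$. Theorem 3.2 gives $\mathcal L_\xi\Rightarrow\sum_i\vartheta_i(\Lambda)\delta_{\alpha_i}$.

**Step 5: strict bias in the critical window.** Let $0<\Lambda<\infty$, and write $q^\Lambda=\sum_{i\in\mathcal J}p_i^\Lambda$, with $q^0$ and $q^\infty$ defined likewise. Since $\Psi(u)$ is strictly increasing and $\Psi(u)/u$ is strictly decreasing,
$$
q^\infty<q^\Lambda<q^0\quad\text{everywhere}.
$$

The vectors $p^0,p^\Lambda,p^\infty$ have the same conditional distribution on $\mathcal J$, and the same conditional distribution on its complement. Let $a(x,t)$ be the conditional mean of $\alpha_i$ on $\mathcal J$ minus the conditional mean on the complement. Then
$$
f^\Lambda-f^\infty=\frac{q^\Lambda-q^\infty}{s}\,a,\qquad
\nabla q^\infty=\frac{q^\infty(1-q^\infty)}{s}\,a .
$$

The bounded process $q^\infty(X_t,t)$ is a martingale under $P_\infty$. Under $P_\Lambda$, its drift is therefore
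$$
s^{-2}(q^\Lambda-q^\infty)\,q^\infty(1-q^\infty)\,|a|^2\ge0 .
$$
The functions $x\mapsto e^{\langle\alpha_i,x\rangle/s}$ are linearly independent, so $q^\infty(\cdot,t)$ is not constant. Thus $a(\cdot,t)\ne0$ on a nonempty open set. Since $X_t$ has a positive density for $0<t<1$, the expected drift is strictly positive.

The process starts at $\sum_{i\in\mathcal J}\theta_i$, and by (5.5) it converges to $\mathbf 1_{\{I\in\mathcal J\}}$. This proves the first inequality in (3.3). The same argument applied to $q^0$, whose drift has the opposite sign, proves the second.

Finally, choose $\theta$ proportional to $(\theta_1^\beta,2\theta_2^\beta,\dots,2\theta_\kappa^\beta)$. For this vector, $\vartheta(\Lambda)\ne\theta$ whenever $\Lambda<\infty$. ∎

## 6 Conclusion

The gradient-free SFS with reused Gaussian vectors behaves like a diffusion whose drift mixes the Föllmer drifts of saturated targets. For concentrated targets this produces a phase transition in $M$. Above the transition the limiting law is correct. Below it, the limiting law is determined by the geometry of the modes and by the temperature.

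Heating can therefore make every mode visible while the output carries no information about the true weights. The Monte Carlo temperature experiments in [17] use equal weights. Repeating them with different weights on the same modes would test for this effect.

Our results concern fixed $d$ and weak convergence, so they do not describe the shape of the output within a shrinking mode. The exponents in Theorem 3.2 have not been optimized. Growing dimension and the estimator based on $\nabla g$ are not covered.

## Appendix A. Proof of Lemma 4.2

It suffices to prove that, for $0<\eta\le1$,
$$
\mathrm{TV}(P,Q)\le P(\mathcal D>\eta)+2\sqrt\eta .\tag{A.1}
$$
The lemma then follows from Markov's inequality with $\eta=(\mathbb E_P[1\wedge\mathcal D])^{2/3}$, or by letting $\eta\to0$ if this expectation vanishes.

(a) Let $D_k$ be the $k$th term of $\mathcal D$. Let $\varrho_k$ be the square root of the likelihood ratio $dQ/dP$ up to time $k$. Then $\varrho_{k+1}=\varrho_kr_k$, where, under $P$ and conditionally on the past,
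$$
\mathbb Er_k^2=1,\qquad\mathbb Er_k=1-D_k/2 .
$$
If $\varrho_k\le1$, then $\mathbb E(1-\varrho_kr_k)^2=(1-\varrho_k)^2+\varrho_kD_k$. If $\varrho_k>1$, then $(1-\varrho_kr_k)_+\le|1-r_k|$. In both cases,
$$
\mathbb E_P\big[(1-\varrho_{k+1})_+^2\mid\mathcal F_k\big]\le(1-\varrho_k)_+^2+D_k .
$$

Let $\tau$ be the first $k<n$ with $D_0+\dots+D_k>\eta$, and set $\tau=n$ if there is none. Since $D_k$ is $\mathcal F_k$-measurable, $\tau$ is a stopping time and $\mathbb E_P(1-\varrho_\tau)_+^2\le\eta$. Hence
$$
\mathrm{TV}(P,Q)=\mathbb E_P(1-\varrho_n^2)_+\le P(\tau<n)+2\,\mathbb E_P(1-\varrho_\tau)_+\le P(\mathcal D>\eta)+2\sqrt\eta .
$$

(b) Let $\tau=T\wedge\inf\{t:\int_0^t|b-f|^2>\eta\}$, and let $\mathcal E$ be the density process of $Q$ with respect to $P$. By Girsanov's theorem, the relative entropy of $P$ with respect to $Q$ on $\mathcal F_\tau$ is at most $\eta/2$. Pinsker's inequality gives $\mathbb E_P(1-\mathcal E_\tau)_+\le\sqrt\eta/2$. Since
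$$
\mathrm{TV}(P,Q)\le P(\tau<T)+\mathbb E_P(1-\mathcal E_\tau)_+,
$$
inequality (A.1) follows. ∎

## Appendix B. Proof of Lemma 5.1

We use a classical consequence of resolution of singularities; see [8] and [1, Chapter 7].

*Let $U\ge0$ be real analytic on $\mathbb R^d$ with compact sublevel sets. For every $\psi\in C^\infty(\mathbb R^d)$, the integral $\int_{\{U\le u\}}\psi\,dx$ has an asymptotic expansion as $u\downarrow0$ in the functions $u^a\log^j(1/u)$. Here $0\le j<d$, and $a$ ranges over a set of positive rationals that depends only on $U$ and has no finite accumulation point.*

Let $u^\lambda\log^m(1/u)$ be the leading term for $\psi=1$. No $\psi$ can have a larger term, because $\psi$ is bounded on $\{U\le1\}$. Hence there are polynomials $\Pi_\psi$ of degree at most $m$, linear in $\psi$, such that
$$
\int_{\{U\le u\}}\psi\,dx=u^\lambda\big(\Pi_\psi(\log(1/u))+O_\psi(u^c)\big),\tag{B.1}
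$$
where $c>0$ does not depend on $\psi$.

Dividing by the case $\psi=1$ proves the existence of $\nu_0$ and the weak convergence of $\gamma^u$. Taking $\Pi=\Pi_{\varphi_1}$ gives (5.1).

We next make the remainder in (B.1) uniform in $\psi$. Taken in decreasing order of degree, each coefficient of $\Pi_\psi$ is a pointwise limit of continuous linear functionals on the Fréchet space $C^\infty(\mathbb R^d)$. By the Banach–Steinhaus theorem, these coefficients are continuous. Apply the same theorem to the remainders divided by $u^c$, for $0<u\le1/2$. It gives a compact set $K$ and an integer $k$ such that the remainder is at most $C\|\psi\|_{C^k(K)}u^c$.

For a Borel set $D$, take $\psi=\varphi_1\cdot(\mathbf 1_D*\varphi_{\ell^{-2}})$. Then $0\le\psi\le\varphi_1$ and $\|\psi\|_{C^k(K)}\le C\ell^k$, uniformly in $D$. For $r=\log(1/u)\in[\ell/(2\lambda),2\ell/\lambda]$, the remainder in (B.1) is therefore $O(M^{-c})$. On this interval,
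$$
c\ell^m\le\Pi\le C\ell^m,\qquad|\Pi_\psi|\le\Pi+1,\qquad
(\gamma^u*\varphi_{\ell^{-2}})(D)=\frac{\Pi_\psi(r)}{\Pi(r)}+O(M^{-c}).
$$

The interval has length comparable to $\ell$. Markov's inequality for polynomials of degree at most $m$ gives $|\Pi'|+|\Pi_\psi'|\le C\ell^{m-1}$ there. Thus $|(\Pi_\psi/\Pi)'|\le C/\ell$. Integrating this bound and taking the supremum over $D$ proves (5.2). ∎
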